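# A Short Proof of the Risk Bound for Monotone Tournaments and Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Mukherjee bounded the risk of an estimator that sorts a partially observed tournament or graph by its row sums and then projects onto monotone matrices. We give a short, self-contained proof of their theorem, for the same estimator and under the same hypotheses. The proof uses an explicit formula that writes every monotone matrix as the mean of a random matrix from a small finite set. It needs no metric entropy theorem, no entropy integral and no concentration inequality beyond Chernoff's bound. It also improves the term $(\log n)^2/(np)$ to $\log n/(np)$ and gives explicit constants.

## 1. Introduction

This note concerns two models for a binary $n\times n$ data matrix $y$ with zero diagonal. In both, the entries $y_{ij}\sim \mathrm{Bern}(\theta_{ij})$, $i<j$, are independent, and the aim is to estimate $\theta$.

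- In a **tournament**, $y_{ij}=1$ records a win of team $i$ over team $j$, and $y_{ji}=1-y_{ij}$. The teams have a hidden ranking, and a better team is at least as likely as a worse one to beat any given opponent. Estimation under this condition, called strong stochastic transitivity, was studied by Chatterjee (2015) and Shah et al. (2017).

- In a **graph**, $y_{ij}=y_{ji}=1$ records an edge. The vertices have a hidden order of popularity, and a more popular vertex is at least as likely as a less popular one to be joined to any third vertex.

Each pair $\{i,j\}$ is observed with an unknown probability $p$, independently of everything else. Chatterjee and Mukherjee (2019) proposed one estimator for both models and derived its adaptation properties from a single risk bound. Our purpose is to prove that bound by elementary means.

### 1.1. Formal setup

Write $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the Frobenius norm and inner product. For a permutation $\pi\in S_n$, put $(\theta\circ\pi)_{ij}=\theta_{\pi(i),\pi(j)}$. Among the matrices in $[0,1]^{n\times n}$ with zero diagonal, consider two closed convex sets.

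- $\mathcal T$ consists of those with $\theta_{ij}=1-\theta_{ji}\le 1/2$ for $i<j$, whose off-diagonal entries are nonincreasing along each row.
- $\mathcal G$ consists of the symmetric ones whose off-diagonal entries are nondecreasing along each row.

Throughout, $\mathcal K$ is $\mathcal T$ for tournaments and $\mathcal G$ for graphs. The parameter space is
$$\Theta=\{\theta\circ\pi:\theta\in\mathcal K,\ \pi\in S_n\}.$$
In either model, for $\theta\in\mathcal K$ and $i<j$, the definitions give
$$\theta_{ij}\le\theta_{ji}\qquad\text{and}\qquad \theta_{ik}\le\theta_{jk}\quad\text{for } k\ne i,j. \tag{1.1}$$

### 1.2. The estimator

Let $\hat p$ be the fraction of the $\binom n2$ pairs that are observed. Let $J$ have zeros on the diagonal and ones elsewhere. If $\hat p<1/n$, the estimator of Chatterjee and Mukherjee is $\hat\theta=J/2$. Otherwise it is computed as follows.

(a) **Filling.** Give every unobserved off-diagonal entry the value $1/2$. From now on $y$ denotes the filled matrix.

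(b) **Ranking.** With $r_i=\sum_j y_{ij}$, choose $\hat\sigma\in S_n$ so that $r_{\hat\sigma(1)}\le\dots\le r_{\hat\sigma(n)}$. Ties may be broken at random or in any other way.

(c) **Debiasing.** Form $y'=(y-J/2)/\hat p+J/2$.

(d) **Projecting.** With $\mathrm{Proj}$ the Euclidean projection onto $\mathcal K$, set
$$\hat\theta=\mathrm{Proj}(y'\circ\hat\sigma)\circ\hat\sigma^{-1}.$$

In the analysis, $y$ and $\hat\sigma$ are defined by (a) and (b) whatever the value of $\hat p$.

## 2. Main result

The cost of sorting is measured by the following quantity of Chatterjee and Mukherjee.

**Definition 2.1.** Let $R_i(\theta)=\sum_k\theta_{ik}$, and for $\theta\in\Theta$ set
$$Q(p,\theta)=\sum_{i\in[n]}\ \max_{j:\,|R_j(p\theta)-R_i(p\theta)|\le4\sqrt{np\log n}}\ \sum_{k\in[n]}(p\theta_{ik}-p\theta_{jk})^2 .$$

**Theorem 2.1.** *In either model, for all $n\ge2$, $\frac{2\log n}{n}\le p\le 1$ and $\theta^*\in\Theta$,*
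$$\frac1{n^2}\,\mathbb E\|\hat\theta-\theta^*\|^2\le 100\,\frac{\log n}{np}+32\,\frac{Q(p,\theta^*)}{n^2p^2}.$$

**Remark 2.1.** Under the same hypotheses, the main theorem of Chatterjee and Mukherjee (Theorem 2.1 of their arXiv version) bounds the risk by
$$C\left[\frac{(\log n)^2}{np}+\frac{Q(p,\theta^*)}{n^2p^2}\right].$$
Since $\log n\ge\log 2$, this follows with $C=145$.

We record three consequences of the saved logarithm. In them, $C$ denotes a universal constant.

### 2.1. Worst case risk bounds

**Corollary 2.1.** *Under the hypotheses of Theorem 2.1,*
$$\frac1{n^2}\,\mathbb E\|\hat\theta-\theta^*\|^2\le C\sqrt{\frac{\log n}{np}}.$$

Thus $\hat\theta$ is uniformly consistent when $np\gg\log n$. The earlier bound required $np\gg(\log n)^2$.

**Corollary 2.2.** *Let $n\ge2$ and $0<p\le1$, and let $\tilde\theta$ be a point of $\Theta$ nearest to $(y-J/2)/p+J/2$. Then for every $\theta^*\in\Theta$,*
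$$\frac1{n^2}\,\mathbb E\|\tilde\theta-\theta^*\|^2\le 57\,\frac{\log n}{np}.$$

For fully observed tournaments, Shah et al. (2017, Theorem 1) bound the risk of this global least squares estimator by $C(\log n)^2/n$.

### 2.2. An adaptive risk bound

The next statement covers the generalized Bradley–Terry and $\beta$ models.

**Corollary 2.3.** *Assume the hypotheses of Theorem 2.1. Suppose that for $i\ne j$ we have $\theta^*_{ij}=F(w_i-w_j)$ in the tournament model, or $\theta^*_{ij}=F(w_i+w_j)$ in the graph model. If all $|w_i|\le M$ and $0<L'\le F'\le L$ on $[-2M,2M]$, then*
$$\frac1{n^2}\,\mathbb E\|\hat\theta-\theta^*\|^2\le C\,\frac{L}{L'}\,\frac{\log n}{np}.$$

### 2.3. Main contribution

The difficulty in the theorem is to control the noise uniformly over all monotone matrices and all orderings. Chatterjee and Mukherjee use four tools for this:

1. the variational formula for projections of Chatterjee (2014);
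2. the entropy bound for bivariate monotone functions of Gao and Wellner (2007), in the matrix form of Chatterjee, Guntuboyina and Sen (2018);
3. Dudley's entropy integral;
4. concentration for convex Lipschitz functions.

Shah et al. (2017) use the same entropy bound and integral. Related sorting and least squares estimators are analyzed by Shah, Balakrishnan and Wainwright (2019), Mao, Pananjady and Wainwright (2020), and Pananjady and Samworth (2022). Proposition 1 of the last paper also has a squared logarithm. We know of no earlier proof of the theorem that avoids the entropy bound.

Here none of the four tools is needed. They are replaced by the rounding formula (4.1), which is analyzed with a telescoping sum and a count of lattice paths. Like chaining, the formula uses dyadic scales. Because it is unbiased, however, the noise never has to be bounded against an approximation error, and a single finite maximum remains. Two smaller changes shorten the rest of the proof. Monotonicity of order statistics replaces the case analysis for $\hat\sigma$, and $\hat p$ is handled inside the projection inequality, so no auxiliary estimator is needed.

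Several of the ideas are borrowed.

- Replacing a point by an unbiased random approximation is Maurey's method (Pisier, 1981). See Lecué (2013) for its use with least squares, and Klartag and Livshyts (2020) for nets built by random rounding.
- Summing independently sampled differences between consecutive resolutions is the idea of multilevel Monte Carlo (Giles, 2008).
- Subtracting a quadratic from the noise process follows Liang, Rakhlin and Sridharan (2015).
- The encoding of monotone integer arrays by lattice paths, and the stability of order statistics, are classical.
- The split of the risk into a noise term and a sorting term, and the content of Lemma 4.3, are due to Chatterjee and Mukherjee.

What we believe to be new is Lemma 4.1 and its use in this problem.

### 2.4. Scope of future work

For fully observed tournaments, the minimax lower bound of Shah et al. (2017) has order $1/n$, so Corollary 2.2 leaves a gap of one logarithm. Our argument pays this logarithm both for the number of permutations and for the number of scales. We do not know whether it can be removed.

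## 3. Proof of corollaries

Relabeling the indices changes neither $Q$ nor the form of the estimators. We therefore assume $\theta^*\in\mathcal K$ in this section and the next.

*Proof of Corollary 2.1.* Take $i<j$ with $|R_j(p\theta^*)-R_i(p\theta^*)|\le4\sqrt{np\log n}$, and put $d_k=\theta^*_{jk}-\theta^*_{ik}$ for $k\ne i,j$. By (1.1), $0\le d_k\le1$ and
$$\sum_{k\ne i,j} d_k\le4\sqrt{\frac{n\log n}p},\qquad \sum_{k\in[n]}(\theta^*_{ik}-\theta^*_{jk})^2\le2+\sum_{k\ne i,j} d_k^2. \tag{3.1}$$
Since $d_k^2\le d_k$, we get $Q(p,\theta^*)/(np)^2\le 2/n+4\sqrt{\log n/(np)}$. Now apply Theorem 2.1, noting that $\log n/(np)\le1/2$. ∎

*Proof of Corollary 2.3.* Each $d_k$ above now lies between $L'|w_i-w_j|$ and $L|w_i-w_j|$. For $n\ge3$ it is therefore at most $L/L'$ times the average of the $d_k$, and (3.1) gives
$$\sum_{k\ne i,j} d_k^2\le\frac L{L'}\,\frac{(\sum_k d_k)^2}{n-2}\le48\,\frac L{L'}\,\frac{\log n}p .$$
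For $n=2$ the sum is empty. Hence $Q(p,\theta^*)/(np)^2\le 2/n+48(L/L')\log n/(np)$, and Theorem 2.1 applies. ∎

*Proof of Corollary 2.2.* Let $v$ and $X$ be as in Step 2 below, which holds for every $0<p\le1$. The matrix being projected is $\theta^*+v/p$, and $\tilde\theta$ is at least as close to it as $\theta^*$ is. So $D=\tilde\theta-\theta^*$ satisfies
$$p\|D\|^2\le2\langle v,D\rangle\le2X+\tfrac p3\|D\|^2.$$
Thus $\|D\|^2\le3X/p$, and Lemma 4.2 gives the claim. ∎

## 4. Proof of Theorem 2.1

Recall that $\theta^*\in\mathcal K$. Let $\ell=1+\lfloor\log_2n\rfloor$, so that $\ell\le2\log_2n$.

### 4.1. Step 1

We first round the parameter space to a finite set without bias.

**Lemma 4.1.** *There is a set $\mathcal F\subset[-2,3]^{n\times n}$ with $|\mathcal F|\le n!\,4^{n\ell}$ such that, for every $\theta\in\Theta$, some random matrix $Z$ with values in $\mathcal F$ satisfies*
$$\mathbb EZ=\theta,\qquad \mathbb E\|Z-\theta\|^2\le2n\ell .$$

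*Proof.* For $\theta\in\mathcal T$, put $1/2$ on the diagonal and reverse the order of the columns. For $\theta\in\mathcal G$, put $\theta_{i,i-1}$ in position $(i,i)$ for $i\ge2$. Either way we obtain a matrix $A\in[0,1]^{n\times n}$ with nondecreasing rows and columns. It suffices to round all such $A$ into one set of at most $4^{n\ell}$ matrices. We can then undo the reversal, reset the diagonal to zero, and apply one of the $n!$ permutations.

Set $A_{ij}=0$ when $i\le0$ or $j\le0$. For $s=1,2,4,\dots$ define
$$A^{(s)}_{ij}=A_{s\lfloor i/s\rfloor,\;s\lfloor j/s\rfloor},\qquad \rho_s(x)=\frac{\lfloor sx+U_s\rfloor}{s},$$
where the $U_s$ are independent and uniform on $[0,1)$. Applying $\rho_s$ to every entry, with the same $U_s$, let
$$Z=\sum_{s=1,2,4,\dots,2^{\ell-1}}\Big[\rho_s\big(A^{(s)}\big)-\rho_s\big(A^{(2s)}\big)\Big]. \tag{4.1}$$
Thus the coarser the grid of positions, the finer the grid of values.

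*Mean and range.* For $a\ge b$, the integer $s(\rho_s(a)-\rho_s(b))$ has mean $x=s(a-b)$ and differs from $x$ by less than $1$. It is therefore $\lfloor x\rfloor$ plus a Bernoulli variable of mean at most $x$. So $\rho_s(a)-\rho_s(b)$ has mean $a-b$, lies within $1/s$ of its mean, and has variance at most $(a-b)/s$.

Now $A^{(s)}\ge A^{(2s)}$ entrywise, $A^{(1)}=A$ and $A^{(2^\ell)}=0$. Hence $\mathbb EZ=A$ and $|Z_{ij}-A_{ij}|\le\sum_s1/s\le2$.

*Variance.* Monotonicity gives $A^{(2s)}_{ij}\ge A^{(s)}_{i-s,j-s}$. Therefore
$$\sum_{i,j\in[n]}\big(A^{(s)}_{ij}-A^{(2s)}_{ij}\big)\le\sum_{i,j\in[n]}\big(A^{(s)}_{ij}-A^{(s)}_{i-s,j-s}\big)\le2sn,$$
because only entries in the last $s$ rows or columns survive the cancellation. The variances of the entries of each term of (4.1) thus add up to at most $2n$. The $\ell$ terms are independent, so $\mathbb E\|Z-A\|^2\le2n\ell$.

*Counting.* Let $m=\lfloor n/s\rfloor$. Since $\rho_s(0)=0$, the term of (4.1) with index $s$ is determined by the array $\big(s\rho_s(A_{si,sj})\big)_{i,j\in[m]}$. This array has nondecreasing rows and columns, and entries in $\{0,\dots,s\}$. For each $h\in[s]$, the region where it is at least $h$ is cut out by a monotone lattice path of $2m$ steps, and these $s$ paths determine the array. As $A$ and $U_s$ vary, the term therefore takes at most $2^{2ms}\le4^n$ values. So $Z$ takes at most $4^{n\ell}$ values in all. ∎

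### 4.2. Step 2

We next control the noise
$$v=y-\mathbb Ey=y-J/2-p(\theta^*-J/2).$$
Its diagonal is zero and its entries above the diagonal are independent. Also $v^{T}=-v$ for tournaments and $v^{T}=v$ for graphs.

For $i\ne j$, the variable $\xi=y_{ij}-1/2$ has $|\xi|\le1/2$ and $\mathbb E\xi^2=p/4$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb Ee^{tv_{ij}}\le e^{-t\mathbb E\xi}\big(1+t\,\mathbb E\xi+pt^2/4\big)\le e^{pt^2/4}\qquad\text{for }|t|\le2. \tag{4.2}$$

**Lemma 4.2.** *Put $g(D)=\langle v,D\rangle-\frac p6\|D\|^2$ and*
$$X=\sup_{\theta\in\Theta,\ \pi\in S_n}g(\theta-\theta^*\circ\pi).$$
*Then $X\ge0$ and $\mathbb EX\le19\,n\log n$.*

*Proof.* We have $X\ge g(0)=0$. For a fixed $D\in[-3,3]^{n\times n}$, write $\langle v,D\rangle=\sum_{i<j}v_{ij}(D_{ij}\pm D_{ji})$. Then (4.2) gives
$$\mathbb Ee^{\langle v,D\rangle/3}\le\exp\Big(\frac p{36}\sum_{i<j}(D_{ij}\pm D_{ji})^2\Big)\le e^{p\|D\|^2/18},$$
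that is, $\mathbb Ee^{g(D)/3}\le1$. Let $Y$ be the maximum of $g(z-\theta^*\circ\pi)$ over $z\in\mathcal F$ and $\pi\in S_n$. By Jensen's inequality,
$$\mathbb EY\le3\log\mathbb Ee^{Y/3}\le3\log(n!\,|\mathcal F|)\le 6n\log n+3n\ell\log4\le18\,n\log n .$$

Now fix the data, $\theta$ and $\pi$, and take $Z$ from Lemma 4.1. Averaging over $Z$ alone and using $\mathbb E_ZZ=\theta$,
$$g(\theta-\theta^*\circ\pi)=\mathbb E_Z\,g(Z-\theta^*\circ\pi)+\frac p6\,\mathbb E_Z\|Z-\theta\|^2\le Y+\frac{n\ell}3 .$$
Since $\ell/3\le\log n$, we get $X\le Y+n\log n$. ∎

### 4.3. Step 3

This step bounds the sorting error $\Delta=\|\theta^*\circ\hat\sigma-\theta^*\|$.

**Lemma 4.3.** *If $p\ge 2\log n/n$, then $\mathbb E\Delta^2\le4Q(p,\theta^*)/p^2+2$.*

*Proof.* The means $\mu_i=\mathbb Er_i=R_i(p\theta^*)+(n-1)(1-p)/2$ are nondecreasing in $i$ by (1.1). Put $\tau=2\sqrt{np\log n}$ and $t=\tau/(np)\le\sqrt2$. The entries in a row of $v$ are independent, so (4.2) and Markov's inequality give
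$$\mathbb P(|r_i-\mu_i|>\tau)\le2e^{-t\tau+npt^2/4}=2n^{-3}.$$
With probability at least $1-2n^{-2}$, we therefore have $\mu_i-\tau\le r_i\le\mu_i+\tau$ for all $i$.

Work on this event. Coordinatewise inequalities between vectors persist when each vector is sorted, so $|r_{\hat\sigma(i)}-\mu_i|\le\tau$. It follows that
$$|R_{\hat\sigma(i)}(p\theta^*)-R_i(p\theta^*)|=|\mu_{\hat\sigma(i)}-\mu_i|\le2\tau=4\sqrt{np\log n}\qquad\text{for all }i.$$
By Definition 2.1, permuting the rows of $\theta^*$ by $\hat\sigma$ moves it a distance of at most $\sqrt{Q(p,\theta^*)}/p$.

In both models, columns $i$ and $j$ of $\theta^*$ are the same distance apart as rows $i$ and $j$. A row permutation preserves distances between columns, so permuting the columns afterwards obeys the same bound. Thus $\Delta^2\le4Q(p,\theta^*)/p^2$ on the event. Off the event, $\Delta^2\le n^2$, which contributes at most $2$ to the expectation. ∎

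### 4.4. Step 4

It remains to combine the two lemmas. With $\eta=n|\hat p-p|/(2p)$, we claim that for every outcome
$$\|\hat\theta-\theta^*\|^2\le\frac{4X}p+8\Delta^2+16\eta^2. \tag{4.3}$$

Suppose first that $\hat p<1/n$. Since $np\ge2\log2>4/3$, we have $\hat p<3p/4$, and so $\eta>n/8$. Then $\|J/2-\theta^*\|^2\le n^2/4\le16\eta^2$, which gives (4.3).

Otherwise $\hat\theta$ is the projection of $y'$ onto the convex set $\mathcal K\circ\hat\sigma^{-1}\subset\Theta$. This set contains $\bar\theta=\theta^*\circ\hat\sigma^{-1}$, and $\|\theta^*-\bar\theta\|=\Delta$. With $D=\hat\theta-\bar\theta$, the projection inequality reads
$$0\le\hat p\,\langle y'-\hat\theta,D\rangle=\big\langle v-pD+p(\theta^*-\bar\theta)+(p-\hat p)(\hat\theta-J/2),\ D\big\rangle .$$
Use the definition of $X$, the Cauchy–Schwarz inequality with $\|\hat\theta-J/2\|\le n/2$, and then $ab\le\frac34a^2+\frac13b^2$:
$$p\|D\|^2\le X+\frac p6\|D\|^2+p(\Delta+\eta)\|D\|\le X+\frac p2\|D\|^2+\frac{3p}4(\Delta+\eta)^2 .$$
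Hence $\|D\|^2\le2X/p+3\Delta^2+3\eta^2$. As $\|\hat\theta-\theta^*\|^2\le2\|D\|^2+2\Delta^2$, the claim (4.3) follows.

Finally, $\hat p$ has mean $p$ and variance $p(1-p)/\binom n2$, so $\mathbb E\eta^2\le1/p$. Taking expectations in (4.3) and applying Lemmas 4.2 and 4.3,
$$\mathbb E\|\hat\theta-\theta^*\|^2\le\frac{76\,n\log n}p+\frac{32\,Q(p,\theta^*)}{p^2}+16+\frac{16}p\le\frac{100\,n\log n}p+\frac{32\,Q(p,\theta^*)}{p^2},$$
where the last step uses $p\le 1$ and $n\log n\ge4/3$. Dividing by $n^2$ proves Theorem 2.1. ∎
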